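# Worst-case reactive error of global passive approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global passive approximation replaces the dissipation of a stable transfer function by its positive part, up to a tolerance $\alpha$. Causality then forces a change in the reactive (imaginary) part. We determine this change for scalar systems of order at most $N$ whose dissipation ranges over $[-a,b]$, when $0\le\alpha<a$. The smallest reactive error that any method can guarantee is exactly $Ne(\alpha)/2$, where $e(\alpha)>0$ is given by elliptic integrals. It is achieved by applying one fixed function, independent of $N$, to the dissipation. For $\alpha>0$ this function is the ramp plus a smoothed step, and the worst systems are of elliptic filter type. For multiports we prove upper bounds that are linear in $N$ and independent of $b$ and of the number of ports.

**Keywords:** Passivity, Hilbert transform, minimax problem, elliptic filters

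## 1. INTRODUCTION

A stable model of a passive device often fails to be passive and has to be corrected before use [2]. Optimization methods compute a correction for a given model, measuring its size in the state space matrices [3, 4] or in the $H_2$ norm [5]. Knockaert [1] proposed an explicit alternative. One applies a rational approximation $f$ of the ramp $\max(x,0)$ to the dissipation $H(i\omega)+H(i\omega)^H$ and keeps the stable part. The result $G$ is passive, and its dissipation is within a tolerance $\alpha$ of the nearest positive semidefinite matrix at every frequency.

This guarantee concerns only the Hermitian part of $G-H$. The remaining, reactive, part is examined in [1] through plots. We ask how large it has to be, and whether another $f$, or an entirely different method, would make it smaller.

The closest earlier estimates we know are those of Anderson and Green [6] for the Hilbert transform of a rational function, and of Gonchar and Grigoryan [7] for the analytic part of a meromorphic function. They grow with the degree of the function to which they are applied. Here that function is $G-H$, whose degree is unbounded as $\alpha\to0$. They also do not address the best choice of $G$.

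For scalar systems of order at most $N$, with dissipation range $[-a,b]$ and $0\le\alpha<a$, we solve the worst-case problem exactly (Theorem 5.1). The construction of [1] turns out to be minimax optimal among all methods, provided that $f$ is a particular irrational function. For $\alpha>0$, polynomials come arbitrarily close to this optimum. The optimal error is proportional to $N$, although the $H_\infty$ distance from $H$ to the passive systems is only $a/2$. We also find the exact worst-case $H_\infty$ error of the ramp itself (Corollary 4.1). For multiports we obtain explicit bounds, but not the best constants (Theorem 6.1).

## 2. DISSIPATION AND REACTIVE ERROR

Notation: $X^H$ is the Hermitian transpose, $\operatorname{Im}X=(X-X^H)/2i$, and $\|X\|_2$ is the spectral norm. We write $x_\pm=\max(\pm x,0)$. Frequencies include $\omega=\infty$, and order means McMillan degree. The class $\mathcal A$ consists of the functions that are analytic in the open right halfplane, continuous on its closure including $\infty$, and real on the positive axis. Standard facts on conjugate and outer functions can be found in [11].

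Let $H$ be a real, proper, Hurwitz stable $p\times p$ rational function, and put
$$R(\omega)=H(i\omega)+H(i\omega)^H .$$
The smallest and largest eigenvalues of $R$ over all frequencies are denoted $-a$ and $b$. We fix $a,b>0$ throughout. The set of scalar $H$ of order at most $N$ with these two extreme values is denoted $\mathcal S_N$.

Let $R_+$ be the positive part of $R$. We call $G\in\mathcal A$ an *$\alpha$-passivation* of $H$ if, for all $\omega$,
$$G(i\omega)+G(i\omega)^H\ge0,\qquad \|G(i\omega)+G(i\omega)^H-R_+(\omega)\|_2\le\alpha. \tag{1}$$
This is the guarantee of [1, Theorem 4.1], except that $G$ need not be rational. The *reactive error* is
$$\varrho(G,H)=\max_\omega\|\operatorname{Im}(G-H)(i\omega)\|_2 .$$
Every passive $G$ has $\|G-H\|_\infty\ge a/2$. The shift $H+\frac a2I_p$ attains this value and has no reactive error, but it satisfies (1) only when $\alpha\ge a$. Hence the case of interest is $\alpha<a$.

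Let $f$ be real and Lipschitz on $[-a,b]$. By Privalov's theorem there is a unique $G_f\in\mathcal A$ with dissipation $f(R)$ and with $G_f(\infty)-H(\infty)$ symmetric. It is an $\alpha$-passivation whenever
$$0\le f(x)-x_+\le\alpha\qquad(-a\le x\le b). \tag{2}$$
For rational $f$ this is the construction of [1]. For the ramp we write $G_+$.

Put $g(x)=f(x)-x$. There is a unique function $F$, analytic in the upper halfplane and continuous on its closure including $\infty$, such that
$$\operatorname{Re}F=g\ \text{ on }[-a,b],\qquad \operatorname{Im}F=0\ \text{ on }\mathbb R\setminus[-a,b].$$
Indeed, take $H_1(s)=(b-as)/(2+2s)$. Then $z=H_1(s)+H_1(-s)$ maps the first quadrant conformally onto the upper halfplane, and $F(z)=2(G_f-H_1)(s)$, with $G_f$ formed from $H_1$.

We call $T=\operatorname{Im}F$, restricted to $[-a,b]$, the *profile* of $f$. It vanishes at both endpoints. In the variable $\theta\in[0,\pi]$ given by
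$$x=\frac{b-a}2-\frac{a+b}2\cos\theta, \tag{3}$$
$T$ is the sine series conjugate to the cosine series of $g$.

We say that $f$ is *regular* if $T$ is absolutely continuous and $T'\in L^r$ for some $r>1$. A regular $f$ has a *unimodal profile* if $T$ is nondecreasing up to some point $x_*$ and nonincreasing afterwards.

Since $F-F(\infty)$ is the Cauchy integral of its imaginary part, an integration by parts gives, for regular $f$,
$$g(x)=F(\infty)-\frac1\pi\int_{-a}^b\log|x-t|\,T'(t)\,dt\qquad(-a\le x\le b). \tag{4}$$

## 3. ELLIPTIC SYSTEMS

Our lower bounds use the rational functions of Zolotarev, which underlie Cauer's elliptic filters [8]. For $-a<\lambda<\mu<b$ put
$$k(x)=|(x+a)(x-\lambda)(x-\mu)(x-b)|^{-1/2},$$
$$K=\int_\lambda^\mu k\,dx,\qquad L=\frac1K\int_{-a}^\lambda k\,dx=\frac1K\int_\mu^b k\,dx .$$

**Proposition 3.1.** *For every $N\ge1$ there is a system $H_{\lambda\mu}\in\mathcal S_N$ with the following properties.*

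*(i) As $\omega$ increases from $0$ to $\infty$, $R$ sweeps $[-a,\lambda]$ monotonically $N$ times, then rises from $\lambda$ to $\mu$, and then sweeps $[\mu,b]$ monotonically $N$ times.*

*(ii) If $\mu<0$, every $\alpha$-passivation $G$ of $H_{\lambda\mu}$ satisfies $\varrho(G,H_{\lambda\mu})\ge\frac N2\ell_\alpha(\lambda,\mu)$, where*
$$\ell_\alpha(\lambda,\mu)=\frac1K\left[\int_{-a}^\lambda |x|\,k\,dx-\int_\mu^b(x_-+\alpha)\,k\,dx\right]. \tag{5}$$

*Proof.* Let $Q_N$ be the rectangle $(-NL,0)\times(0,1)$. By the Schwarz–Christoffel formula, there is a conformal map $X$ of $Q_1$ onto the upper halfplane that sends $-L,\,0,\,i,\,-L+i$ to $-a,\,\lambda,\,\mu,\,b$. The length element on the boundary of $Q_1$ is $k(X)|dX|/K$. Extend $X$ meromorphically to $Q_N$ by reflection in vertical sides.

Let $\psi$ map $Q_N$ conformally onto the upper halfplane, with $\psi(-NL)=0$ and $\psi(-NL+i)=\infty$. The function $r=X\circ\psi^{-1}$ has real or infinite boundary values, so by reflection it is a real rational function. Each value in $(-a,\lambda)$ is taken exactly $N$ times, so $r$ has degree $N$.

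The bottom, right and top sides correspond, in that order, to $[0,\infty]$. Hence $R(\omega)=r(\omega^2)$ behaves as in (i). The even function $r(-s^2)$ has $2N$ poles, none of them imaginary or infinite. It therefore equals $H_{\lambda\mu}(s)+H_{\lambda\mu}(-s)$ for some $H_{\lambda\mu}\in\mathcal S_N$.

For (ii), suppose that $U+iV$ is analytic in $Q_N$, continuous on its closure and real on its left side. The real part of Cauchy's theorem reads
$$\int_0^1V(iy)\,dy=\int_{-NL}^0\bigl[U(t)-U(t+i)\bigr]\,dt. \tag{6}$$
Apply this to $2(G-H_{\lambda\mu})(-i\sqrt\psi)$, noting that the left side corresponds to the positive $s$-axis. By (1) we have $U\ge|X|$ on the bottom side and $U\le X_-+\alpha$ on the top side. The right member of (6) is thus at least $N\ell_\alpha(\lambda,\mu)$, while the left member is at most $2\varrho$. ∎

## 4. A PHASE FORMULA

Let $H\in\mathcal S_N$ have monic denominator $d$ of degree $n\le N$. For real $t\ne R(\infty)$ we can factor
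$$R(\omega)-t=(R(\infty)-t)\,\frac{\prod_{j=1}^n(\omega^2+\sigma_j^2)}{|d(i\omega)|^2},\qquad \operatorname{Re}\sigma_j\ge0 .$$
Put
$$P_t(s)=\prod_{j=1}^n(s+\sigma_j)(s+\bar\sigma_j).$$
Each of the $n$ quadratic factors maps the first quadrant into the upper halfplane, so its argument there lies in $(0,\pi)$. For $0<\omega<\infty$ and $t\neq R(\omega)$, let $\pi\xi(t,\omega)$ be the limit of the sum of these arguments as $s\to i\omega$. Then
$$0\le\xi(t,\omega)\le N. \tag{7}$$
A frequency $\omega'>0$ with $R(\omega')=t$ gives the factor $s^2+\omega'^2$. This factor contributes $1$ to $\xi$ if $\omega'<\omega$, and $0$ if $\omega'>\omega$.

**Proposition 4.1.** *If $f$ is regular and $H\in\mathcal S_N$, then for $0<\omega<\infty$*
$$\operatorname{Im}(G_f-H)(i\omega)=-\frac12\int_{-a}^b\xi(t,\omega)\,T'(t)\,dt. \tag{8}$$
*In particular, $\varrho(G_f,H)\le\frac N4\int_{-a}^b|T'|\,dt$.*

*Proof.* The function $O_t=|R(\infty)-t|\,P_t/d^2$ is outer, is positive on the positive axis, and has boundary modulus $|R(\omega)-t|$. Hence $\log O_t$ is the Schwarz integral of $\log|R-t|$. Substitute $x=R(\omega)$ in (4) and take Schwarz integrals. This gives
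$$2(G_f-H)(s)=F(\infty)-\frac1\pi\int_{-a}^b\log O_t(s)\,T'(t)\,dt .$$
Fubini's theorem applies because $\int|\log|x-t||\,|T'(t)|\,dt$ is bounded on $[-a,b]$, by Hölder's inequality.

Now take imaginary parts. The argument of $d^2$ drops out, since $\int T'\,dt=0$. Letting $s\to i\omega$ gives (8) by dominated convergence. The last assertion follows from (7), after replacing $\xi$ by $\xi-N/2$ in (8). ∎

**Theorem 4.1.** *Let $f$ have a unimodal profile $T$, with maximum $m$. For every $H\in\mathcal S_N$ and every $\omega$,*
$$|\operatorname{Im}(G_f-H)(i\omega)|\le\tfrac12\bigl[(N-1)m+T(R(\omega))\bigr]. \tag{9}$$
*Moreover,*
$$\sup_{H\in\mathcal S_N}\varrho(G_f,H)=\frac{Nm}2,\qquad 
\sup_{H\in\mathcal S_N}\|G_f-H\|_\infty=\frac12\max_{-a\le x\le b}\bigl|F(x)+i(N-1)m\bigr| . \tag{10}$$

*Proof.* We may take $0<\omega<\infty$ and $-a<x_*<b$. Put $x=R(\omega)$ and suppose first that $x\le x_*$.

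The value $b$ is attained at some $\omega_1\in[0,\infty]$, so every $t\in(x,b)$ is attained between $\omega$ and $\omega_1$. If $\omega_1>\omega$, this gives $\xi\le N-1$ on $(x,b)$. If $\omega_1<\omega$, it gives $N-\xi\le N-1$ there. Replacing $\xi$ by $N-\xi$ only changes the sign in (8), so it suffices to treat the first alternative. Then
$$-(N-1)m\le\int_{-a}^b\xi\,T'\,dt\le NT(x)+(N-1)\bigl(m-T(x)\bigr),$$
which proves (9). For $x\ge x_*$, argue in the same way with the value $-a$ and the interval $(-a,x)$. Since $2\operatorname{Re}(G_f-H)=g(R)$, the upper bounds in (10) follow.

For equality, fix $x\ne x_*$ in $(-a,b)$. Take $H=H_{\lambda\mu}$ with $\lambda<x_*<\mu$ and $x\notin[\lambda,\mu]$. Let $\omega$ be the frequency with $R(\omega)=x$ in the sweep adjacent to the rise from $\lambda$ to $\mu$.

Every $t\in(-a,\lambda)\cup(\mu,b)$ is attained at $N$ positive frequencies, and $\xi$ counts those below $\omega$. Therefore:

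- If $x<\lambda$, then $\xi$ equals $N$, $N-1$, $0$ on $(-a,x)$, $(x,\lambda)$, $(\mu,b)$ respectively.
- If $x>\mu$, then $\xi$ equals $N$, $1$, $0$ on $(-a,\lambda)$, $(\mu,x)$, $(x,b)$ respectively.

As $\lambda,\mu\to x_*$, the contribution of $(\lambda,\mu)$ to (8) tends to zero by (7). In both cases $\int\xi T'\,dt\to(N-1)m+T(x)$. Taking the supremum over $x$ completes the proof. ∎

We now turn to the ramp. Let $w(x)=\sqrt{(x+a)(b-x)}$. Let $W(z)=\sqrt{(z+a)(z-b)}$ be the branch in the upper halfplane with $W\sim z$ at infinity, so that $W=iw$ on $[-a,b]$. Define
$$C(z)=\frac1\pi\int_{-a}^0\frac{w(t)}{t-z}\,dt .$$
Its boundary values are $h+iw\chi$, where $h$ is real and $\chi$ is the indicator function of $(-a,0)$. Clearly $h<0$ on $(0,b)$. We show in the Appendix that
$$h\text{ is real analytic and strictly decreasing on }(-a,0). \tag{11}$$
Let $\theta_0$ correspond to $x=0$ in (3), and put
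$$\Lambda=\log\left|\frac{\sin\frac12(\theta+\theta_0)}{\sin\frac12(\theta-\theta_0)}\right| .$$

**Corollary 4.1.** *The ramp has the unimodal profile $T_+(x)=(\theta_0w(x)-x\Lambda)/\pi$. With $m_+=\max T_+$,*
$$\sup_{H\in\mathcal S_N}\varrho(G_+,H)=\frac{Nm_+}2,$$
$$\sup_{H\in\mathcal S_N}\|G_+-H\|_\infty=\frac12\max_{-a\le x\le0}\sqrt{x^2+\bigl(T_+(x)+(N-1)m_+\bigr)^2}.$$

*Proof.* The function $-C/W$ has integrable singularities and is $O(z^{-2})$ at infinity. It is real on $\mathbb R\setminus[-a,b]$ and equals $-\chi+ih/w$ on $(-a,b)$. A suitable primitive is therefore the function $F$ of the ramp, and $T_+'=h/w$.

By (11) and the sign of $h$ on $(0,b)$, the profile is unimodal, with its maximum in $(-a,0)$. Its closed form is computed in the Appendix. Now apply Theorem 4.1. ∎

**Remark 4.1.** For $f=0$ we have $G_f=0$ and $T=w$. Theorem 4.1 then gives
$$\sup_{H\in\mathcal S_N}\max_\omega|\operatorname{Im}H(i\omega)|=N(a+b)/4, \tag{12}$$
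a sharp estimate of the type studied in [6].

### 4.1 Numerical Examples

We compare $\|G_+-H\|_\infty$ with the distance $a/2$ from $H$ to the passive systems. By Corollary 4.1, the worst ratio over $\mathcal S_N$ lies between $Nm_+/a$ and $\sqrt{1+(Nm_+/a)^2}$.

**First example.** For $a=b$ we have $\theta_0=\pi/2$. The maximum of $T_+$ occurs where $\Lambda\sinh\Lambda=\pi/2+\cosh\Lambda$. This gives $\Lambda\approx1.679$ and $m_+\approx0.659\,a$.

**Second example.** A small violation corresponds to $b/a\to\infty$. With $x=a(y^2-1)$ and $0\le y\le1$, we find
$$\frac{T_+}a\to\frac1\pi\left[2y+(1-y^2)\log\frac{1+y}{1-y}\right].$$
The maximum is $2/(\pi y_*)\approx0.7637$, where $y_*\operatorname{artanh}y_*=1$. In this limit the worst ratio already exceeds $1.57$ for $N=2$, as one sees by taking $y=0.7$. For $N=100$ it is about $76.4$.

## 5. MINIMAX PASSIVATION

To reach the lower bound of Proposition 3.1, we need a profile that is constant on $[\lambda,\mu]$. Thus the imaginary part of $F$ is prescribed on one band and its real part on others, as in Bode's design problems [9]. The endpoints are fixed by a condition familiar from equilibrium problems with an external field [10].

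**Proposition 5.1.** *For every $\alpha\in(0,a)$ there are $-a<\lambda<\mu<0$ and a function $f_\alpha$ with the following properties.*

*(i) The difference $f_\alpha(x)-x_+$ equals $0$ on $[-a,\lambda]$ and $\alpha$ on $[\mu,b]$. Its derivative lies strictly between $0$ and $1$ on $(\lambda,\mu)$.*

*(ii) The profile of $f_\alpha$ is unimodal and takes its maximum on all of $[\lambda,\mu]$. This maximum is positive and equals $\ell_\alpha(\lambda,\mu)$.*

*Proof.* Start with any $[\lambda,\mu]\subset(-a,0)$, and put $J=(-a,\lambda)\cup(\mu,0)$. Let $q(z)=\sqrt{(z-\lambda)(z-\mu)}\sim z$. On the real axis, $q$ is negative to the left of $\lambda$, positive to the right of $\mu$, and equal to $i|q|$ in between.

Let $\gamma$ be the arcsine probability measure of $[\lambda,\mu]$, so that $1/q(z)=\int(z-t)^{-1}d\gamma(t)$. Define
$$\Psi(z)=\int\frac{C(z)-h(t)}{z-t}\,d\gamma(t),\qquad D(x)=\int\frac{h(x)-h(t)}{x-t}\,d\gamma(t).$$
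By (11), $D<0$ on $(-a,0)$. Away from $-a,\lambda,\mu,0$, the boundary values of $\Psi$ are
$$\Psi=D+iw\chi/q. \tag{13}$$
This also holds on $(\lambda,\mu)$, because the identity $C=h+iw$ extends analytically from $(-a,0)$. In particular, $\Psi$ is real on $(\lambda,\mu)$.

The function $\Psi$ has at most inverse square root singularities and is $O(1/z)$ at infinity. Hence it is the Cauchy integral of its imaginary part:
$$\Psi(z)=\frac1\pi\int_J\frac{w(t)}{q(t)}\,\frac{dt}{t-z}. \tag{14}$$
Comparing coefficients of $1/z$ gives
$$B:=\int h\,d\gamma=\frac1\pi\int_J\frac wq\,dt .$$

*Choice of the interval.* Fix the length $l=\mu-\lambda\in(0,a)$. By the first expression and (11), $B$ is continuous and strictly decreasing in $\lambda$. By the second, it has a positive limit as $\lambda\to-a$ and a negative limit as $\mu\to0$. Thus $B=0$ for exactly one position of the interval, which depends continuously on $l$. We take that position.

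*Construction of $f$.* Define $F$ by
$$F'=-q\Psi/W,\qquad F(-a)=a .$$
Since $B=0$, we have $F'=O(z^{-2})$. Hence $F$ is continuous on the closed halfplane including $\infty$, and it is real on $\mathbb R\setminus[-a,b]$. By (13),
$$F'=-\chi+iqD/w\qquad\text{on }(-a,b). \tag{15}$$
On $(\lambda,\mu)$ this is real, and
$$F'=-1-|q|D/w=-|q|\Psi/w .$$
There we have $D<0$, and also $\Psi>0$ by (14). Therefore $-1<F'<0$.

It follows that $f=x+\operatorname{Re}F$ satisfies (i), with $\alpha$ replaced by
$$\alpha(l)=l-\int_\lambda^\mu|F'|\,dx\in(0,l).$$
This function of $l$ is continuous by bounded convergence, and it tends to $0$ with $l$. As $l\to a$, we have $\int_Jw/|q|\,dt\to0$. By (14), $F'(x)\to0$ for each fixed $x\in(-a,0)$, and so $\alpha(l)\to a$. Hence some $l$ gives $\alpha(l)=\alpha$. This defines $f_\alpha$.

*The profile.* By (15), $T'=0$ on $(\lambda,\mu)$ and $T'=qD/w$ elsewhere. In particular $T'\in L^{3/2}$. It is positive on $(-a,\lambda)$ and negative on $(\mu,0)$. For $0<x<b$, we use $B=0$ to write
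$$D(x)=\Psi(x)=\frac1\pi\int_J\frac{w(t)}{q(t)}\left(\frac1{t-x}-\frac1{\lambda-x}\right)dt .$$
The two factors of the integrand have opposite signs, so $T'<0$ on $(0,b)$ as well. Thus $T$ is unimodal, and it takes its maximum $m>0$ on $[\lambda,\mu]$.

Finally, apply (6) with $N=1$ to $F\circ X$. The left member is $m$. By (i), the right member is $\ell_\alpha(\lambda,\mu)$. ∎

For $0\le\alpha<a$, define
$$e(\alpha)=\sup_{-a<\lambda<\mu<0}\ell_\alpha(\lambda,\mu),$$
and let $f_0$ be the ramp. Both $e(\alpha)$ and $f_\alpha$ depend only on $a$, $b$ and $\alpha$.

**Theorem 5.1.** *Let $0\le\alpha<a$ and $N\ge1$. Then $e(\alpha)>0$, $e(0)=m_+$, and*
$$\sup_{H\in\mathcal S_N}\ \inf_G\ \varrho(G,H)=\frac N2\,e(\alpha), \tag{16}$$
$$\frac N2\,e(\alpha)\le\sup_{H\in\mathcal S_N}\ \inf_G\ \|G-H\|_\infty\le\frac12\sqrt{a^2+N^2e(\alpha)^2}, \tag{17}$$
*where $G$ runs over all $\alpha$-passivations of $H$. The choice $G=G_{f_\alpha}$ satisfies both upper bounds for every $H\in\mathcal S_N$. For $\alpha>0$, the supremum in (16) is attained by an elliptic system $H_{\lambda\mu}$.*

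*Proof.* Let $\alpha>0$. Take $\lambda,\mu$ from Proposition 5.1 and put $m=\ell_\alpha(\lambda,\mu)$. The function $f_\alpha$ satisfies (2), and Theorem 4.1 gives
$$\varrho(G_{f_\alpha},H)\le Nm/2\qquad\text{for all }H\in\mathcal S_N .$$
Applying this to any $H_{\lambda'\mu'}$ with $\mu'<0$, and comparing with Proposition 3.1, gives $\ell_\alpha(\lambda',\mu')\le m$. Hence $e(\alpha)=m$. Proposition 3.1 now shows that $H_{\lambda\mu}$ attains (16). Since $0\le f_\alpha(x)-x\le a$, (17) follows as well.

For $\alpha=0$ the only passivation is $G_+$, so by Corollary 4.1 it remains to prove $e(0)=m_+$. Proposition 3.1 gives $e(0)\le m_+$. Conversely, $f_\alpha-f_0$ is $1$-Lipschitz and bounded by $\alpha$. It therefore tends to zero in the Hölder norm of exponent $1/2$, and the profiles converge uniformly by Privalov's theorem. Thus $e(0)\ge e(\alpha)\to m_+$ as $\alpha\to0$. ∎

The optimum can be approached by passivations of finite order.

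**Corollary 5.1.** *Let $0<\alpha<a$ and $\varepsilon>0$. There is a polynomial $f$ satisfying (2) such that $\varrho(G_f,H)\le\frac N2(e(\alpha)+\varepsilon)$ for all $N$ and all $H\in\mathcal S_N$.*

*Proof.* For small $\delta>0$, the function $(1-\delta)f_\alpha+\delta(x_++\alpha/2)$ satisfies (2) strictly, and its profile has variation at most $2(e(\alpha)+\varepsilon)$. Replace its $g$ by a Fejér mean in the variable $\theta$. These means are polynomials in $x$, converge uniformly, and do not increase the variation of the profile. Now apply Proposition 4.1. ∎

**Corollary 5.2.** *Fix $a$ and $b$, and let $\beta=a-\alpha\downarrow0$. Then $e(\alpha)\sim\pi\beta/\log(1/\beta)$.*

*Proof.* Let $\eta=\lambda+a\to0$ and $\mu\to0$. Then
$$\int_{-a}^\lambda k\,dx\sim\frac{\pi}{\sqrt{a(a+b)}},\qquad K\sim\frac{\log(1/\eta)}{\sqrt{a(a+b)}},$$
so $L\sim\pi/\log(1/\eta)$.

The optimal interval has length greater than $\alpha$. It therefore has $\eta<\beta$ and $|\mu|<\beta$, and (5) gives $e(\alpha)\le L\beta$. Conversely, take $\eta=\beta/\log(1/\beta)$ and let $\mu\to0$ in (5). This gives $e(\alpha)\ge L(\beta-\eta)$. ∎

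## 6. MULTIPORTS

Let $H$ now be $p\times p$, of order at most $N$, and put $S=I_p+R/a\ge0$. Let $\tilde u$ denote the conjugate function of $u$, extended complex linearly. For fixed $\omega_1<\omega_2$ write
$$\mathcal Lu=\tilde u(\omega_2)-\tilde u(\omega_1).$$

**Proposition 6.1.** *For every unit vector $v$ and every $\zeta$ with $\operatorname{Im}\zeta>0$,*
$$\bigl|\mathcal L\,[v^H(S-\zeta^2I_p)^{-1}v]\bigr|\le\frac N{|\zeta|\operatorname{Im}\zeta}.$$

*Proof.* Let $\eta$ be a Möbius map of the unit disc onto the upper halfplane with $\eta(0)=\zeta$. Then $|\eta'(0)|=2\operatorname{Im}\zeta$. Put $P=vv^H$ and
$$M_\tau(\omega)=\frac{S(\omega)}{\eta(\tau)}-\eta(\tau)P-\eta(-\tau)(I_p-P),\qquad|\tau|<1 .$$
Since $\operatorname{Im}M_\tau$ is negative definite, $\operatorname{tr}\log M_\tau$ is smooth in $\omega$, including at $\infty$, and analytic in $\tau$. Thus $\Phi(\tau)=\mathcal L\operatorname{tr}\log M_\tau$ is analytic, and $\operatorname{Re}\Phi=\mathcal L\log|\det M_\tau|$.

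Let $d$, of degree $n\le N$, be the characteristic polynomial of a minimal realization of $H$. Then $|d(i\omega)|^2\det M_\tau(\omega)$ is a polynomial of degree $2n$ without real zeros. Up to a constant, the conjugate function of $\log|\det M_\tau|$ is therefore
$$\sum_{j=1}^{2n}\arg(i\omega+s_j)-2\arg d(i\omega),\qquad\operatorname{Re}s_j>0 .$$
Each term of the sum increases by an amount in $(0,\pi)$ between $\omega_1$ and $\omega_2$, and $d$ does not depend on $\tau$. Hence $\Phi$ maps the disc into a strip of width $2N\pi$. The Schwarz lemma gives $|\Phi'(0)|\le4N$.

On the other hand, $M_0=(S-\zeta^2I_p)/\zeta$ and
$$\frac{d}{d\tau}\operatorname{tr}\log M_\tau\Big|_{\tau=0}=-\eta'(0)\left[\frac p\zeta+2\zeta\,v^H(S-\zeta^2I_p)^{-1}v\right].$$
Since $\mathcal L$ annihilates constants, the result follows. ∎

Algorithms 1 and 2 of [1] use the functions
$$\phi_n(x)=\frac{x(1+x/a)^n}{(1+x/a)^n-1},$$
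which satisfy (2) with $\alpha=a/n$.

**Theorem 6.1.** *Let $H$ be $p\times p$ of order at most $N$. Put $N'=N$ if $H$ is reciprocal, that is $H=H^T$, and $N'=2N$ otherwise.*

*(i) For $f=\phi_n$ and $\alpha=a/n$, we have $\varrho(G_f,H)\le\frac12N'(a-\alpha)$.*

*(ii) For $0\le\alpha<a$, the function $f=x_++\alpha(1-x_-/a)$ satisfies (2), and $\varrho(G_f,H)\le\frac49N'(a-\alpha)$. In particular, $\varrho(G_+,H)\le\frac49N'a$.*

*In both cases $\|G_f-H\|_\infty\le a/2+\varrho(G_f,H)$.*

*Proof.* The Hermitian matrix $2\operatorname{Im}(G_f-H)(i\omega)$ is the conjugate function of $g(R)$ that vanishes at infinity. If $H$ is reciprocal, it is odd in $\omega$. Suppose that $|\mathcal L[v^Hg(R)v]|\le cN$ for all unit $v$ and all $\omega_1,\omega_2$. Taking $\omega_1=-\omega_2$ in the reciprocal case, and $\omega_2\to\infty$ otherwise, gives $\varrho\le cN'/4$.

(i) With $t=1+x/a$ and $\zeta_j=e^{\pi ij/n}$, we have
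$$g=a\,\frac{t-1}{t^n-1}=\frac an\sum_{j=1}^{n-1}\frac{\zeta_j^2(\zeta_j^2-1)}{t-\zeta_j^2}.$$
Since $|\zeta_j^2-1|=2\operatorname{Im}\zeta_j$, Proposition 6.1 gives $c=2a(n-1)/n=2(a-\alpha)$.

(ii) Here $g(R)=\alpha I_p+(a-\alpha)(I_p-S)_+$. Let $\zeta=\tanh\frac12(y+i\pi/3)$, with $y\in\mathbb R$. The curve $z=\zeta^2$, completed by the point $1$, surrounds $[0,1)$. It meets $[0,\infty)$ only at $1$, and does so nontangentially. With the positive orientation,
$$(I_p-S)_+=\frac1{2\pi i}\oint(1-z)(zI_p-S)^{-1}dz ,$$
and the integrand is bounded uniformly in $\omega$. Proposition 6.1 gives
$$\bigl|\mathcal L[v^H(I_p-S)_+v]\bigr|\le\frac N\pi\int|1-\zeta^2|\,\frac{|d\zeta|}{\operatorname{Im}\zeta}
=\frac{N}{\pi\sin(\pi/3)}\int_{-\infty}^\infty\frac{2\,dy}{\cosh y+\frac12}=\frac{16}9N .$$
To justify the interchange with $\mathcal L$, first restrict to $|y|\le Y$. The truncated integrals converge uniformly, so their conjugates converge almost everywhere along a subsequence. The bound then holds everywhere by continuity. Thus $c=\frac{16}9(a-\alpha)$.

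The last assertion follows from $0\le g\le a$. ∎

**Remark 6.1.** For reciprocal systems of arbitrary size and arbitrary $b$, consider the best constant in $\varrho(G_+,H)\le c\,Na/2$. By Section 4.1 and Theorem 6.1, it lies between $0.7637$ and $8/9$. We have not determined it.

**Remark 6.2.** When non-reciprocal systems are allowed, no choice of $f$ improves on the order $N(a-\alpha)$ in Theorem 6.1.

To see this, let $H_0\in\mathcal S_N$ have dissipation $R_0$. Spectral factorization gives a real stable column $u=(u_1,u_2)^T$, of order at most $N$, with
$$|u_1(i\omega)|^2=\frac{b-R_0}{a+b},\qquad|u_2(i\omega)|^2=\frac{a+R_0}{a+b}.$$
Then $R=bI_2-(a+b)uu^H$ is the dissipation of a two-port $H$ of order at most $N$, and its eigenvalues are always $-a$ and $b$. Consequently
$$g(R)=g(b)I_2+\bigl(g(-a)-g(b)\bigr)uu^H .$$
Condition (2) implies $g(-a)-g(b)\ge a-\alpha$. Applying (12) to the $(1,1)$ entry gives
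$$\sup_H\varrho(G_f,H)\ge N(a-\alpha)/4 .$$
In particular, no $f$ satisfying (2) retains the logarithmic gain of Corollary 5.2 on all two-ports.

## 7. CONCLUSION

For scalar systems, every tolerance smaller than the passivity violation forces a worst-case reactive error exactly proportional to the order. We have found the constant, a function $f_\alpha$ with which the construction of [1] achieves it, and, for positive tolerance, systems on which no method does better. For multiports, the ramp and the functions $\phi_n$ of [1] have errors at most linear in the order, uniformly in the number of ports. The exact multiport minimax value remains open.

## 8. APPENDIX

We prove (11) and compute $T_+$. Put $c=(a+b)/2$. Under the substitution (3) we have $w=c\sin\theta$ and
$$h=\frac c\pi\ \mathrm{p.v.}\!\int_0^{\theta_0}\frac{\sin^2\varphi}{\cos\theta-\cos\varphi}\,d\varphi .$$
Writing $\sin^2\varphi=\sin^2\theta+(\cos\theta-\cos\varphi)(\cos\theta+\cos\varphi)$ gives
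$$h=\frac c\pi\bigl(\theta_0\cos\theta+\sin\theta_0-\Lambda\sin\theta\bigr).$$
For $\theta\ne\theta_0$ we have $d\Lambda/d\theta=\sin\theta_0/(\cos\theta-\cos\theta_0)$. For $0<\theta<\theta_0$ we also have $\Lambda>0$ and
$$\sinh\Lambda=\frac{\sin\theta\sin\theta_0}{\cos\theta-\cos\theta_0}.$$
On this interval, therefore,
$$\frac\pi c\,\frac{dh}{d\theta}=-\theta_0\sin\theta-\Lambda\cos\theta-\sinh\Lambda<0,$$
because $\sinh\Lambda>\Lambda$. This proves (11).

Finally, $dT_+/d\theta=h$, and $T_+$ vanishes at $\theta=0$. Integration gives
$$T_+=\frac c\pi\bigl[\theta_0\sin\theta+(\cos\theta-\cos\theta_0)\Lambda\bigr]=\frac{\theta_0w-x\Lambda}\pi .$$
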